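# Sharp Sparsity Limits for Secure Aggregation When the Server Lies About Dropouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation becomes cheaper when each client shares its secrets with only a few others. The CCESA protocol of Choi, Sohn, Han and Moon does this on an Erdős–Rényi graph of degree $\Theta(\sqrt{n\ln n})$, although degree $O(\ln n)$ suffices against a server that follows the protocol. A server that gives different clients different lists of dropouts can unmask a chosen client, and existing remedies make the clients agree on the list. We determine how sparse the graph can be if clients instead protect themselves only by withholding messages. On the Erdős–Rényi graph there is a sharp threshold at degree $\sqrt{n\ln n/(2I)}$, where $I$ is an explicit relative entropy. Below it, every reliable withholding rule lets the server extract the model of almost any client. Above it, a simple test limits the server to one sum of $\Theta(n)$ models, with the best possible constant. With arbitrary secret sharing, and at moderate dropout rates, the threshold falls to $\Theta((n\ln n)^{1/3})$. A clustered graph achieves the same privacy with the optimal degree $\Theta(\ln n)$ and no additional round.

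## 1 Introduction

In federated learning, a server needs the sum of the clients' models but should not see any one of them. Secure aggregation (Bonawitz et al., 2017) hides each model under a self mask and pairwise masks, and secret-shares the seeds so that dropouts can be tolerated. CCESA (Choi et al., 2020) runs this four-step protocol on a sparse *assignment graph*, chosen as $G(n,p)$ with $p=\Theta(\sqrt{\ln n/n})$.

Choi et al. also consider a server that lies about who dropped out. Their Proposition 1 chooses the sharing threshold so that this server cannot obtain both secrets of one client. On a sparse graph this is not enough, because of a known attack (see Ma et al., 2023, Section 3.2). The server tells the neighbors of a victim that nobody dropped out, and tells everyone else that those neighbors did. It obtains the victim's self mask and the keys of all its neighbors, and hence its model.

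A client could refuse to answer when its list looks suspicious. But it sees only a small part of the lie, mixed with dropouts that it must tolerate. We ask when any such defense can work.

**Contributions.** We give matching lower bounds and constructions in three settings, shown in Table 1. The lower bounds cover all withholding rules, including randomized and computationally unbounded ones that know the whole graph. In particular, the order $\sqrt{n\ln n}$ of Choi et al., which is loose against a passive adversary, cannot be improved for their graph and sharing method against a lying server. The Erdős–Rényi results follow from criteria for general graphs in terms of common neighbors.

| Assignment graph | Secret sharing | Necessary and sufficient degree | Result |
|---|---|---|---|
| Erdős–Rényi | Shamir, as in CCESA | $(1+o(1))\sqrt{n\ln n/(2I)}$ | Theorem 4 |
| Erdős–Rényi | arbitrary | $\Theta((n\ln n)^{1/3})$ | Theorem 5 |
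| best possible | Shamir or arbitrary | $\Theta(\ln n)$ | Theorem 6 |

*Table 1: Degree needed for reliability and for privacy against a lying server. The upper bound in the second row assumes condition (5).*

**Related work.** Bonawitz et al. (2017) handle an active server with an extra consistency round. Bell et al. (2020) reach logarithmic degree. Their actively secure protocol has six steps, including a consistency check, and may reveal several disjoint sums. It lets the clients choose the graph, whereas our graph is public and independent of the colluders, as in Flamingo (Ma et al., 2023). Flamingo reveals a single sum, using a committee that cross-checks the list. Fluent (Li et al., 2024) merges that check into unmasking through threshold decryption, and recent one-shot protocols also use committees (e.g., Garg et al., 2026). Theorem 6 gives a single sum with neither a consistency check nor a committee.

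Our lower bounds do not apply to protocols with these extra mechanisms. They show when some such mechanism is unavoidable, and we know of no earlier bound of this kind. Earlier graph criteria for privacy (Choi et al., 2020; Zhao and Sun, 2022) concern passive adversaries and are based on connectivity. Lemma 2 below adapts the second-moment argument used for soft covering (Wyner, 1975) and for planted detection (Addario-Berry et al., 2010).

## 2 Background

**Graphs.** In a graph $G$ on $[n]$, let $N(i)$ be the neighborhood of $i$, let $N[i]=N(i)\cup\{i\}$, and let $d_i=|N(i)|$. For $i\ne k$ put $A_{ik}=N(i)\cap N(k)$, and let $\Lambda=\max\{1,\max_{i\ne k}|A_{ik}|\}$. A *wedge from $i$* is a triple $(i,j,k)$ with $j\in A_{ik}$, and its *codegree* is $|A_{ik}|$. We write a.a.s. for "with probability $1-o(1)$".

**The CCESA protocol.** Client $i$ has a model $\theta_i$ in a finite abelian group, a seed $b_i$ and a secret key $s_i$.

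- **Step 0.** Public keys are distributed.
- **Step 1.** Client $i$ secret-shares $b_i$ and $s_i$ among $N[i]$. The encrypted shares pass through the server.
- **Step 2.** Let $M_i\subseteq N(i)$ be the neighbors whose shares were delivered to $i$. Client $i$ uploads $\theta_i+\mathrm{PRG}(b_i)+\sum_{j\in M_i}\pm\mathrm{PRG}(s_{ij})$. The seed $s_{ij}$ can be computed from either $s_i$ or $s_j$, and $i$ and $j$ use opposite signs.
- **Step 3.** The server announces who uploaded. Each client releases its shares of $b_j$ for those who did, and of $s_j$ for those who did not.

Like Choi et al., we idealize the primitives. Masks are independent and uniform unless their seeds can be computed, and ciphertexts and unauthorized sets of shares reveal nothing. Since the server is dishonest, public keys come from an authentic directory. A client therefore sends shares to all its neighbors.

**Dropouts and colluders.** In an honest run, each client independently drops out with fixed probability $q>0$ in each step. Let $V_{r+1}$ be the survivors of Step $r$, and set
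$$\mu=(1-q)^2,\qquad \delta=q\mu,\qquad \tau=(1-q)^4.$$
A client has status $\mathsf e$ (early) if it is outside $V_2$, status $\mathsf d$ (dropped) if it is in $V_2\setminus V_3$, and status $\mathsf a$ (alive) if it is in $V_3$. Statuses have law $P=(1-\mu,\ \delta,\ \mu-\delta)$, and a client is in $V_4$ with probability $\tau$.

Each client independently belongs to a set $C$ of colluders with fixed probability $\gamma\ge0$. The set $C$ is independent of $G$ and unknown to honest clients. Colluders give the server all their secrets and shares. We assume $2\tau>1+\gamma$, which for $\gamma=0$ is the range treated by Choi et al. Define
$$\sigma=\frac{\tau-\gamma}{1-\gamma},\qquad \beta=(\mu-\gamma)\sigma,\qquad \alpha=\mu-\gamma-\frac{\delta}{\sigma},\qquad I=D_{KL}(\beta\,\|\,\delta),\tag{1}$$
where $D_{KL}$ is the binary relative entropy in nats. Since $\sigma>1/2$ and $\tau<\mu-\delta$,
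$$\delta/\sigma<2\delta<2(\mu-\tau)<2\mu-1-\gamma<\mu-\gamma.\tag{2}$$
In particular $\alpha>0$ and $\beta>\delta$.

**Schemes.** A *scheme* consists of a public graph, a sharing method and a rule for each client. The last two may depend on the graph.

- *Sharing.* Client $j$ shares $b_j$ and $s_j$ independently, under arbitrary nontrivial monotone access structures. Each member of $N[j]$ may receive any number of shares. In a *Shamir scheme*, each member receives one share of each secret, both secrets have threshold $t_j$, and $\min_j t_j=\Omega(\max_j d_j)$. CCESA is a Shamir scheme.
- *Rules.* Client $k$ decides from $M_k$ whether to upload. If it does, it receives one *report* $x\in\{\mathsf e,\mathsf d,\mathsf a\}^n$ with $x_k=\mathsf a$ and $M_k=\{j\in N(k):x_j\ne\mathsf e\}$. It then decides from $x$ which of the requested shares to release. Both decisions may use private coins.

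An honest server reports the true statuses. A lying server chooses $M_k$ and the report separately for each $k$. As usual, privacy must hold even when nobody really drops out.

**Two inequalities.** Functions $Y_1,\dots,Y_r$ of independent variables form a *read-$s$ family* if each variable affects at most $s$ of them. If they are indicators, then (Gavinsky et al., 2015, Theorem 1.1)
$$\Pr\Big[\Big|\sum_\ell (Y_\ell-\mathbb EY_\ell)\Big|\ge u\Big]\le 2e^{-2u^2/(rs)}.\tag{3}$$
If they are nonnegative, then (Finner, 1992)
$$\mathbb E\prod_\ell Y_\ell^{1/s}\le\prod_\ell(\mathbb EY_\ell)^{1/s}.\tag{4}$$

## 3 Suggested algorithms

Let $d$ be the nominal degree, let $\eta>0$ be a small constant, and put $t=\lceil(\tau-\eta)d\rceil$. Let $D_k$ be the set of neighbors reported to $k$ as dropped. We start from the customary counting checks, which we call the *basic tests*:

- Client $k$ uploads only if $|M_k|\ge(\mu-\eta)d$.
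- It releases nothing if $|D_k|>(\delta+\eta)d$.

These do not stop an attack on $i$, because the lie told to $k$ concerns only the small set $A_{ik}$. The first algorithm inspects these sets.

> **Algorithm 1 (codegree test), with parameters $a_0,\beta_0$.** Use Shamir sharing with threshold $t$ and the basic tests. Client $k$ calls $A_{ik}$ *suspicious* if $|A_{ik}|\ge a_0$ and $|D_k\cap A_{ik}|>\beta_0|A_{ik}|$. It withholds its share of $s_j$ whenever $j$ lies in a suspicious set.

The test needs $O(d^2)$ operations and no communication. The second algorithm changes the sharing so that two common neighbors are enough.

> **Algorithm 2 (guarded sharing).** Put $g=d^3/n$ and $\rho=\tau(1-\delta)$. For $j\in N(i)$, define the set of *guards* $\Gamma_{ij}=\{k\notin N[i]: j\in A_{ik},\ |A_{ik}|=2\}$.
>
> Client $j$ splits its key additively as $s_j=s_j^{(0)}+\sum_{i\in N(j)}s_j^{(i)}$. It Shamir-shares $b_j$ and $s_j^{(0)}$ among $N[j]$ with threshold $t$, and $s_j^{(i)}$ among $\Gamma_{ij}$ with threshold $\lceil(\rho-\eta)g\rceil$.
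>
> Clients apply the basic tests. A guard $k$ with $A_{ik}=\{j,j'\}$ releases its share of $s_j^{(i)}$ only if $j\in D_k$ and $j'\notin D_k$.

The third algorithm changes the graph to a blocked version of the Harary graph that Bell et al. use against a passive server.

> **Algorithm 3 (ring of blocks), with parameter $h$.** Split the clients into cyclically ordered blocks of size $h$ or $h+1$. Join clients in equal or consecutive blocks. Use Shamir sharing with threshold $t$, where $d=3h$. Each client applies the basic tests separately to each of its three blocks, with $h$ in place of $d$.

## 4 Theoretical analysis

Complete proofs are in Appendix A.

### 4.1 Performance metrics

Our notion of reliability follows Theorem 1 of Choi et al.

**Definition 1.** An honest run *succeeds* if every client in $V_3$ agrees to upload and the server can reconstruct the *needed* secrets. These are $b_i$ for $i\in V_3$, and $s_j$ for each $j\in V_2\setminus V_3$ that has a neighbor in $V_3$. A scheme is *reliable* if an honest run succeeds a.a.s.

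Now consider any execution with a lying server. Let $K$ be the set of honest clients whose key the server can reconstruct. Let $B$ be the set of honest uploaders whose seed $b_i$ it can reconstruct. The hidden mask partners of an honest uploader $i$ are $M_i^\circ=M_i\setminus(K\cup C)$ if $i\notin K$, and $M_i^\circ=\varnothing$ otherwise.

**Definition 2.** A nonempty set $S\subseteq B$ is *closed* if $i\in S$ and $j\in M_i^\circ$ imply $j\in S$ and $i\in M_j^\circ$.

**Lemma 1.** *The server can compute $\sum_{i\in S}\theta_i$ for every closed set $S$, and the probability of its transcript depends on the honest models only through these sums. Minimal closed sets are disjoint, and every closed set is a union of them.*

**Definition 3.** A scheme is *$\alpha'$-private* if, a.a.s. over $G$ and $C$, every execution has at most one closed set, and that set has at least $\alpha'n$ members. A scheme is *broken* if, given a uniformly random honest client $i$, the server can a.a.s. make $\{i\}$ closed, and so learn $\theta_i$.

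### 4.2 Results for a general assignment graph

For Shamir schemes, the deciding question is whether a typical wedge has codegree below or above $(\ln d)/I$.

**Theorem 1.** *Fix $\epsilon\in(0,1)$. Suppose that $d\to\infty$, the maximum degree is $\Theta(d)$, and $\Lambda=d^{o(1)}$. If at most $nd^{2-\epsilon}$ wedges have codegree above $(1-\epsilon)(\ln d)/I$, then every reliable Shamir scheme is broken.*

The idea is that an attack on $i$ only has to raise the apparent dropout rate inside each $A_{ik}$ from $\delta$ to about $\beta$. A client $k$ asked for a share of $s_j$ must consider about $d$ possible victims $i\in N(j)$. If $d\,e^{-|A_{ik}|I}$ is large, then many of them appear to be under attack even in an honest run.

Let $e(X,Y)$ count the adjacent pairs in $X\times Y$. Call $G$ *$d$-mixing* if all degrees are $(1+o(1))d$ and
$$e(X,Y)\le \frac dn|X||Y|+o(d)\sqrt{|X||Y|}\qquad\text{for all }X,Y\subseteq[n].$$

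**Theorem 2.** *Fix $\epsilon>0$. Suppose that $G$ is $d$-mixing and $d/\Lambda=\omega(\ln n)$. Suppose also that for every $i$, only $o(d^2)$ wedges from $i$ have codegree below $(1+\epsilon)(\ln d)/I$.*

*(a) For every fixed $\alpha'<\alpha$, Algorithm 1 with suitable parameters is reliable and $\alpha'$-private.*

*(b) For fixed $\alpha'>\alpha$, no reliable Shamir scheme is $\alpha'$-private.*

For arbitrary sharing, the relevant quantity is the number of short cycles. For $j\in N(i)$ let
$$Z_{ij}=\{k\in N(j)\setminus\{i\}:\ k\in N(i)\text{ or }|A_{ik}|\ge2\}.$$
Its size is at most the number of triangles and 4-cycles through the edge $ij$. Put $\kappa=1/(5\ln\frac1{1-\tau})$.

**Theorem 3.** *If $|N[i]|\le n^{0.35}$ for all $i$, and $|Z_{ij}|\le\kappa\ln n$ for all adjacent $i,j$, then every reliable scheme is broken.*

### 4.3 Results for the Erdős–Rényi assignment graph

**Theorem 4.** *Let $G\sim G(n,p)$, fix $\epsilon\in(0,1)$, and put*
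$$p_c=\sqrt{\frac{\ln n}{2In}}.$$

*(a) If $2\ln n/n\le p\le(1-\epsilon)p_c$, then every reliable Shamir scheme is broken.*

*(b) If $(1+\epsilon)p_c\le p=o(1/\ln n)$, then both conclusions of Theorem 2 hold.*

Thus the number of models among which a client can be hidden jumps from $1$ to $(\alpha+o(1))n$ at $p_c$.

**Remark 1.** Choi et al. use $p^\star\sim\frac{3}{2\tau-1}\sqrt{\ln n/n}$. For $\gamma=0$, Pinsker's inequality gives $I\ge2\tau(\tau-q)^2>(\tau-\frac12)^2$, so $p_c<p^\star/2$ for large $n$. Their graph is therefore dense enough for Algorithm 1, and only a constant factor denser than necessary. At a total dropout rate of $1-\tau=0.1$, we get $p_c\approx0.43\sqrt{\ln n/n}$, $p^\star\approx3.75\sqrt{\ln n/n}$ and $\alpha\approx0.92$.

**Theorem 5.** *Let $G\sim G(n,p)$.*

*(a) There is $c_0>0$ such that, if $np\le c_0(n\ln n)^{1/3}$, every reliable scheme is broken.*

*(b) Suppose that*
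$$2(\mu-\gamma)\big(\tau(1-\delta)-\gamma\big)>1-\gamma.\tag{5}$$
*For every fixed $\alpha'<\alpha$ there are $\eta$ and $c_1$ such that Algorithm 2 with $d=np=c_1(n\ln n)^{1/3}$ is reliable and $\alpha'$-private.*

For $\gamma=0$, condition (5) holds at all total dropout rates up to $0.3$.

### 4.4 Results for the best assignment graph

**Theorem 6.** *For every fixed $\alpha'<\alpha$, Algorithm 3 with suitable $\eta$ and $h=O(\ln n)$ is reliable and $\alpha'$-private. No scheme of maximum degree at most $\kappa\ln n$ is reliable.*

## 5 Conclusion

Against a passive adversary, privacy on a sparse graph comes from connectivity. Against a server that lies about dropouts, it also requires overlapping neighborhoods. Random graphs provide enough overlap only at polynomial degree, while clustered graphs provide it at logarithmic degree. Our statements are asymptotic and use idealized primitives. The sharp constant in Theorem 5, and the correct exponent when (5) fails, remain open.

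## A Proofs

### A.1 Proof of Lemma 1

Fix a transcript, including the server's coins. It determines $K$, $B$ and the sets $M_i$, even if the server is adaptive. Its probability is a factor that does not involve the honest models, times the probability that the unknown masks produce the observed uploads.

Join honest uploaders $i$ and $j$ when $j\in M_i^\circ$ and $i\in M_j^\circ$. Every unknown mask that does not belong to such an edge occurs in at most one honest upload. A component of this graph is closed exactly when none of its uploads contains such a mask. The closed sets are the nonempty unions of closed components.

Within a component, the masks on a spanning tree add a uniform zero-sum tuple to the uploads. The total unknown mask is therefore uniform over zero-sum tuples if the component is closed, and uniform over all tuples otherwise. Different components use independent masks. Hence exactly the sums over closed components are revealed. ∎

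### A.2 Proof of Theorem 1

We first show that one function cannot respond to a change of distribution on many small sets.

**Lemma 2.** *Fix distinct laws $P,Q$ of full support on a finite set, and fix $\epsilon,\eta>0$. Let $f$ be a $[0,1]$-valued function of independent coordinates with law $P$. Let $A_1,A_2,\dots$ be sets of coordinates with $|A_\ell|\,D_{KL}(Q\|P)\le(1-\epsilon)\ln d$, such that each coordinate lies in at most $d^{o(1)}$ of them. Let $\mathbb E_\ell$ denote expectation when the coordinates in $A_\ell$ have law $Q$ instead. Then, as $d\to\infty$, at most $d^{1-\epsilon+o(1)}$ indices satisfy $\mathbb E_\ell f<\mathbb Ef-\eta$.*

*Proof.* Let $L_\ell$ be the likelihood ratio of the changed law to the original law. Under the changed law, $\ln L_\ell$ has mean at most $(1-\epsilon)\ln d$ and variance $O(\ln d)$. Put
$$R=d^{1-\epsilon}e^{(\ln d)^{2/3}},\qquad \bar L_\ell=L_\ell\,\mathbf 1[L_\ell\le R].$$
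Chebyshev's inequality gives $\mathbb E\bar L_\ell=1-o(1)$. Also $\operatorname{Var}\bar L_\ell\le R\,\mathbb EL_\ell=R$. For an index counted in the lemma,
$$\operatorname{Cov}(f,\bar L_\ell)\le\mathbb E_\ell f-\mathbb Ef+o(1)\le-\eta/2.$$

Take a maximal family of such indices with pairwise disjoint sets, say $s$ of them. The corresponding $\bar L_\ell$ are independent. Cauchy–Schwarz, applied to $f$ and their sum, gives $s\eta/2\le\sqrt{sR}$, so $s\le4R/\eta^2$. Every counted set is nonempty and meets one of these $s$ sets. Hence there are at most $s\cdot O(\ln d)\cdot d^{o(1)}$ counted indices. ∎

**What reliability forces.** Let $f_{kj}(x)$ be the probability that $k$, when shown $x$, uploads and releases its share of $s_j$. Let $w_{kj}$ be its mean when $x_j=\mathsf d$, $x_k=\mathsf a$, and the other coordinates are independent with law $P$. Put $W_j=\sum_{k\in N(j)}w_{kj}$.

Reliability implies $d_j+1\ge t_j=\Omega(d)$. Condition an honest run on $j$ having status $\mathsf d$, an event of constant probability. Then a.a.s. $j$ has a neighbor in $V_3$ and the run succeeds, so at least $t_j$ shares of $s_j$ are released. The expected number released is $\tau W_j$. Hence, uniformly in $j$,
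$$\tau W_j\ge(1-o(1))t_j.\tag{6}$$

**Constants.** Choose $\sigma'\in(\sigma,1)$ so close to $\sigma$ that $\beta'=(\mu-\gamma)\sigma'$ satisfies
$$(1-\epsilon)D_{KL}(\beta'\|\delta)\le(1-\epsilon/2)I.$$
Put $\tau'=\gamma+(1-\gamma)\sigma'>\tau$. Choose a constant $\eta>0$ such that $\eta d_j\le\frac12(\tau'/\tau-1)t_j$ for all $j$. Let $Q$ give mass $\beta'$ to $\mathsf d$ and be proportional to $P$ on $\{\mathsf e,\mathsf a\}$. Then $D_{KL}(Q\|P)=D_{KL}(\beta'\|\delta)$.

**Few wedges are bad.** For a wedge $(i,j,k)$, define $w^i_{kj}$ like $w_{kj}$, but with law $Q$ on $A_{ik}\setminus\{j\}$. Call the wedge *bad* if its codegree exceeds $(1-\epsilon)(\ln d)/I$ or if $w^i_{kj}<w_{kj}-\eta$.

Fix adjacent $j,k$, and apply Lemma 2 with $\epsilon/2$ to the sets $A_{ik}\setminus\{j\}$, for those $i\in N(j)\setminus\{k\}$ that obey the codegree bound. A coordinate $j'$ lies in at most $|A_{jj'}|\le\Lambda$ of these sets. So at most $d^{1-\epsilon/2+o(1)}$ of these wedges are bad.

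With $\zeta=\epsilon/7$, there are therefore at most $nd^{2-3\zeta}$ bad wedges in total. All but $o(n)$ clients $i$ have at most $d^{2-2\zeta}$ bad wedges from $i$. Fix such a client, and condition on $i\notin C$. Let $J$ be the set of $j\in N(i)$ that lie in more than $d^{1-\zeta}$ bad wedges $(i,j,k)$. Then $|J|\le d^{1-\zeta}$.

**The attack.** The server puts each honest neighbor of $i$ into a target set $T$ independently with probability $(\mu-\gamma)/(1-\gamma)$. It sets $M_i=T\cup(C\cap N(i))$. Over the randomness of $C$ and $T$, each neighbor of $i$ independently lies in $T$ with probability $\mu-\gamma$, and $M_i$ has its honest law. There are three audiences.

1. *Clients in $N[i]$.* The server samples an honest run conditioned on $i\in V_3$ and on this $M_i$, and treats these clients as in that run.
2. *Clients $k\notin N[i]$ with exactly one neighbor $j$ in $J$.* Each gets an independent report with $x_j=\mathsf d$, $x_k=\mathsf a$, and law $P$ elsewhere.
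3. *Clients $k\notin N[i]$ with no neighbor in $J$.* Each $j\in A_{ik}\cap T$ is reported as $\mathsf d$ with probability $\sigma'$. The remaining coordinates in $A_{ik}$ are drawn from $P$ conditioned on not being $\mathsf d$. The server sets $x_k=\mathsf a$ and draws all other coordinates from $P$. These choices use fresh coins for each $k$.

The run shown to the first audience has the honest law conditioned on $i\in V_3$. So a.a.s. $i$ uploads and $b_i$ is recovered. Colluders can only add shares.

**Recovering the keys.** Fix $j\in N(i)$ and condition on $j\in T$. Discard the neighbors of $j$ that lie in $N[i]$ or have a neighbor in $J\setminus\{j\}$. If $j\notin J$, also discard every $k$ for which $(i,j,k)$ is bad. At most $1+(|J|+1)\Lambda+d^{1-\zeta}=o(d)$ clients are discarded.

For each remaining $k\in N(j)$, let $Y_k$ indicate that $k$ colludes or releases its share of $s_j$. If $j\notin J$, then $k$ is in the third audience, and its coordinates in $A_{ik}\setminus\{j\}$ are independent with law $Q$. Hence
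$$\mathbb EY_k=\gamma+(1-\gamma)\sigma'w^i_{kj}\ge\tau'w_{kj}-\eta.$$
If $j\in J$, then $k$ is in the second audience and $\mathbb EY_k\ge w_{kj}$, so the same lower bound holds. By (6) and the choice of $\eta$,
$$\mathbb E\sum_kY_k\ge\tau'W_j-\eta d_j-o(d)\ge t_j+\Omega(d).$$

The only variables shared by different $Y_k$ are the indicators of $j'\in T$ for $j'\ne j$. Each of these affects at most $|A_{jj'}|\le\Lambda$ of the $Y_k$. By (3), the server fails to recover $s_j$ with probability at most $2e^{-\Omega(d/\Lambda)}=o(1/d)$. A union bound gives $T\subseteq K$ a.a.s. Then $M_i^\circ=\varnothing$, so $\{i\}$ is closed. ∎

### A.3 Proof of Theorem 2

The next lemma serves both Algorithm 1 and Algorithm 2. Note that when all degrees are $(1+o(1))d$ and $d=\omega(\ln n)$, Hoeffding's inequality gives a.a.s.
$$|C|=(\gamma+o(1))n,\qquad |C\cap N(j)|=(\gamma+o(1))d\quad\text{for all }j.\tag{7}$$

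**Lemma 3.** *Let $G$ be $d$-mixing with $d\to\infty$, assume (7), and let $\eta$ be small enough. Suppose that an execution of Algorithm 1 or 2 satisfies*
$$|K\cap N(i)|\le(\mu-\gamma-3\eta)d\quad\text{for all }i.\tag{8}$$
*Then it has at most one closed set, and that set has at least $(\alpha-O(\eta))n$ members.*

*Proof.* For Algorithm 2, a key share below means a share of $s_j^{(0)}$. An honest holder releases at most one of its two shares of $j$. Since $2t>d_j+1+|C\cap N(j)|$, we have $K\cap B=\varnothing$.

Each member of $K$ needs at least $(\tau-\gamma-\eta-o(1))d$ key shares from honest clients. Each honest client releases at most $(\delta+\eta)d$ key shares. Therefore
$$|K|\le(\delta/\sigma+O(\eta))n.\tag{9}$$

Let $S$ be closed and $i\in S$. Then $i\notin K$, so $M_i\subseteq S\cup K\cup C$. The upload test, (7) and (8) show that $i$ has at least $\eta d$ neighbors in $S$. Mixing, applied to $e(S,S)$, gives $|S|\ge(\eta-o(1))n$. We also have $e(S,S\cup K\cup C)\ge(\mu-\eta)d|S|$. Since $|S|=\Omega(n)$, mixing now gives
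$$|S|+|K|+|C|\ge(\mu-\eta-o(1))n.\tag{10}$$
With (7) and (9), this is the claimed size.

If there were two closed sets, Lemma 1 would give two disjoint ones. Both would be disjoint from $K\cup C$. Adding their inequalities (10) would give $2(\mu-\eta-o(1))n\le n+|K|+|C|$, and so $2\mu-1-\gamma\le\delta/\sigma+O(\eta)$. For small $\eta$ this contradicts (2). ∎

**Part (a), reliability.** Put $a_0=(1+\epsilon)(\ln d)/I$. Choose a constant $\beta_0\in(\delta,\beta)$ with $a_0D_{KL}(\beta_0\|\delta)\ge(1+\epsilon/2)\ln d$. In an honest run, a.a.s. all basic tests pass and every client has at least $(\tau-\eta/2)d$ neighbors in $V_4$. This recovers all needed seeds $b_j$.

Condition on $j$ having status $\mathsf d$. This raises probabilities by a factor of at most $1/\delta$. For $k\in N(j)$, let $Y_k$ indicate that $j$ lies in a set that is suspicious for $k$. The Chernoff bound and a union bound over $i\in N(j)$ give
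$$\mathbb EY_k\le d_j\,\delta^{-1}e^{-a_0D_{KL}(\beta_0\|\delta)}=o(1).$$
The status of $j'\ne j$ affects $Y_k$ only if $k\in A_{jj'}$. By (3), $\sum_kY_k\le\eta d/4$ except with probability $2e^{-\Omega(d/\Lambda)}=o(1/n)$. Hence a.a.s. every needed key receives at least $t$ shares.

**Part (a), privacy.** Assume (7), and fix any execution and any $i$. If $k$ is honest and $|A_{ik}|\ge a_0$, then $k$ releases at most $\beta_0|A_{ik}|$ key shares of clients in $N(i)$, whatever it is told.

There are $(1-\gamma+o(1))d^2$ wedges from $i$ that end at an honest client. Wedges of codegree below $a_0$, and client $i$ itself, account for $o(d^2)$ shares. Counting the released key shares of clients in $N(i)$ gives
$$|K\cap N(i)|\,(\tau-\gamma-\eta-o(1))\,d\le\big(\beta_0(1-\gamma)+o(1)\big)d^2.$$
Since $\beta_0/\sigma<\mu-\gamma$, this implies (8) for small $\eta$. Lemma 3 completes the proof of (a).

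**Part (b).** Choose $\sigma'\in(\sigma,1)$ with $\mu-\gamma-\delta/\sigma'<\alpha'$. The server splits the honest clients at random, so that each client independently lies in $C,T,S,O$ with probabilities
$$\gamma,\qquad \delta/\sigma',\qquad \mu-\gamma-\delta/\sigma',\qquad 1-\mu.$$
To each honest $k$ it reports the neighbors in $O$ as $\mathsf e$, each neighbor in $T$ as $\mathsf d$ with probability $\sigma'$, and all other neighbors as $\mathsf a$. Coordinates outside $N[k]$ are drawn from $P$. The coins are fresh for each $k$. Thus the coordinates of each report, other than $x_k$, are independent with law $P$.

Given $j\in T$, the expected number of shares of $s_j$ obtained is at least $(\gamma+(1-\gamma)\sigma')W_j$. By (6), this is at least $t_j+\Omega(d)$.

Define $W'_j$ like $W_j$, but for shares of $b_j$ and with $x_j=\mathsf a$. The argument for (6) gives $\tau W_j'+1\ge(1-o(1))t_j$. Given $j\in S$, the expected number of shares of $b_j$ obtained is at least $W'_j\ge t_j+\Omega(d)$.

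Both counts are sums of read-$\Lambda$ families. By (3) and a union bound, a.a.s. all these secrets are recovered.

The partition can be coupled with an honest run in which $V_2=[n]\setminus O$ and $S\subseteq V_3$. By reliability, a.a.s. every member of $S$ uploads. Then $S$ is closed, and a.a.s. $|S|<\alpha'n$. ∎

### A.4 Proof of Theorem 3

Put $\Delta=n^{0.35}$. A *pattern* $\omega$ specifies $V_2,V_3,V_4$. Let $F_j(\omega)$ be the probability, over the clients' coins, that $s_j$ is needed but not recovered under $\omega$. Given $\omega$, this event depends only on the coins of $N[j]$. By (4),
$$\Pr[\text{success}\mid\omega]\le\exp\Big(-\frac1\Delta\sum_jF_j(\omega)\Big).\tag{11}$$

For $j\in N(i)$, let $E_{ij}$ be the set of patterns in which $j\in V_2\setminus V_3$, $i\in V_3\setminus V_4$ and $Z_{ij}\cap V_4=\varnothing$. In these patterns $s_j$ is needed. For large $n$,
$$\Pr[E_{ij}]\ge\delta(\mu-\delta-\tau)(1-\tau)^{\kappa\ln n}\ge n^{-1/4}.$$
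Define
$$\phi_{ij}=\min_{\omega\in E_{ij}}F_j(\omega),\qquad \phi_i=\min\Big\{1,\sum_{j\in N(i)}\phi_{ij}\Big\},\qquad \Phi_i(\omega)=\min\Big\{1,\sum_{j\in N(i)}\phi_{ij}\mathbf 1[\omega\in E_{ij}]\Big\}.$$
Scaling the $\phi_{ij}$ down so that they sum to $\phi_i$ shows that $\mathbb E\Phi_i\ge n^{-1/4}\phi_i$. Also $\sum_i\Phi_i\le\Delta\sum_jF_j$ for every pattern.

The variable $\Phi_i$ depends only on clients within distance two of $i$, so the $\Phi_i$ form a read-$\Delta^2$ family. By (11), (4) and the bound $e^{-y}\le1-y/2$ on $[0,1]$,
$$\Pr[\text{success}]\le\mathbb E\prod_i\big(e^{-\Phi_i}\big)^{1/\Delta^2}\le\exp\Big(-\frac{\sum_i\phi_i}{2\Delta^2n^{1/4}}\Big).$$
Reliability therefore forces $\sum_i\phi_i=O(n^{0.95})$.

To attack $i$, put $H_j=N(j)\setminus(Z_{ij}\cup\{i\})$ for $j\in N(i)$. This set consists of the clients $k\notin N[i]$ with $A_{ik}=\{j\}$. So the sets $H_j$ and $N[i]$ are pairwise disjoint.

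The server treats $N[i]$ as in a random honest run conditioned on $i\in V_3$. A.a.s. it obtains the upload of $i$ and the seed $b_i$. It treats $H_j$ as in a pattern of $E_{ij}$ attaining $\phi_{ij}$. In that pattern $N[j]\cap V_4\subseteq H_j$, so the server recovers $s_j$ with probability at least $1-\phi_{ij}$.

The attack fails with probability at most $\phi_i+o(1)$, and the average of this over $i$ is $o(1)$. ∎

### A.5 Proof of Theorem 4

Put $d=np$. The ratio $np^2/\ln(np)$ is increasing in $p$ on the ranges considered. At $p=(1\pm\epsilon)p_c$ it equals $((1\pm\epsilon)^2+o(1))/I$.

**Part (a).** The maximum degree is $\Theta(d)$ a.a.s. If $p\le n^{-0.6}$, then $\Pr[\Lambda\ge11]\le n^2(np^2)^{11}=o(1)$. Otherwise $d\ge n^{0.4}$, and $\Lambda=O(\ln n)$ a.a.s. In both cases $\Lambda=d^{o(1)}$.

Conditioned on being present, a wedge has codegree $1+\mathrm{Bin}(n-3,p^2)$. Its mean is at most $((1-\epsilon)^2+o(1))(\ln d)/I$. By the Chernoff bound, it exceeds $(1-\epsilon)(\ln d)/I$ with probability at most $d^{-c}$, for a constant $c>0$. By Markov's inequality, a.a.s. at most $nd^{2-c/2}$ wedges do so. Theorem 1 applies with $\min\{\epsilon,c/2\}$.

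**Part (b).** A.a.s. all degrees are $(1+o(1))d$ and $\Lambda=O(np^2)$, so $d/\Lambda=\Omega(1/p)=\omega(\ln n)$. Whenever $d=\omega(\ln n)$, the matrix Bernstein inequality (Tropp, 2012) shows that a.a.s. the adjacency matrix is within $O(\sqrt{d\ln n})=o(d)$ of its mean in operator norm. Hence $G$ is $d$-mixing.

Condition on $N(i)$, of size $(1+o(1))d$. The codegrees $|A_{ik}|$ for $k\notin N[i]$ are independent with law $\mathrm{Bin}(d_i,p)$. Each is below $a_0=(1+\epsilon)(\ln d)/I$ with probability $o(1)$. Except with probability $o(1/n)$, only $o(n)$ of them are below $a_0$. Also $|N(i)|=o(n)$. So at most $o(n)\,a_0=o(d^2)$ wedges from $i$ have codegree below $a_0$. After a union bound over $i$, Theorem 2 applies. ∎

### A.6 Proof of Theorem 5

**Part (a).** Degrees and the sets $Z_{ij}$ only grow when edges are added. It therefore suffices to verify the hypotheses of Theorem 3 at $d=np=c_0(n\ln n)^{1/3}$. A.a.s. all degrees are at most $2d$.

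Condition on $N(i)$, with $j\in N(i)$ and $d_i\le2d$. The events $k\in Z_{ij}$ are independent. They have probability $p$ for $k\in N(i)\setminus\{j\}$, and at most $2dp^2$ for $k\notin N[i]$. Thus $\mathbb E|Z_{ij}|\le3c_0^3\ln n$, and
$$\Pr\big[|Z_{ij}|\ge\kappa\ln n\big]\le(3ec_0^3/\kappa)^{\kappa\ln n}\le n^{-3}$$
for small enough $c_0$. A union bound over $i,j$ finishes this part.

**Part (b).** We choose $\eta$ small and then $c_1$ large. Here $g=c_1^3\ln n$. A.a.s. $G$ is $d$-mixing and (7) holds. Also $\Lambda\le6$ a.a.s., since $n^2(np^2)^7=o(1)$.

Given $N(i)$, each $k\notin N[i]$ independently lies in $\Gamma_{ij}$ with probability
$$(d_i-1)p^2(1-p)^{d_i-2}=(1+o(1))g/n.$$
For large $c_1$, the Chernoff bound shows that a.a.s., for all adjacent $i,j$,
$$\big||\Gamma_{ij}|-g\big|\le\eta g/2,\qquad |\Gamma_{ij}\cap C|\le(\gamma+\eta)g,\qquad |\Gamma_{ij}\setminus C|\le(1-\gamma+\eta)g.$$

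In an honest run, a.a.s. all basic tests pass and all needed $b_j$ and $s_j^{(0)}$ are recovered. Suppose that $j$ has status $\mathsf d$. If the tests pass, a guard $k$ with $A_{ik}=\{j,j'\}$ releases its share of $s_j^{(i)}$ whenever $k\in V_4$ and $j'$ does not have status $\mathsf d$. These events have probability $\rho$ and form a read-6 family. By (3), too few of them occur with probability at most $2e^{-\Omega(\eta^2g)}\le n^{-3}$. This proves reliability.

For privacy, fix any execution and any $i$. Each guard of $i$ lies in exactly two of the sets $\Gamma_{ij}$, so $i$ has at most $d_i(1-\gamma+\eta)g/2$ honest guards. Each of them releases at most one share with superscript $(i)$. Each $j\in K\cap N(i)$ requires at least $(\rho-\gamma-2\eta)g$ such shares. Hence
$$|K\cap N(i)|\le\frac{1-\gamma+\eta}{2(\rho-\gamma-2\eta)}\,d_i.$$
By (5), this implies (8) for small $\eta$, and Lemma 3 applies. ∎

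### A.7 Proof of Theorem 6

Choose $\eta$ small, and then $h=\lceil c\ln n\rceil$ with $c$ large. A.a.s., in every block, the fractions of clients in $V_2$, $V_2\setminus V_3$, $V_4$ and $C$ are within $\eta/2$ of $\mu$, $\delta$, $\tau$ and $\gamma$. Then all tests pass in an honest run, and every needed secret receives at least $t$ shares.

For privacy we use only the bounds on $C$. As in Lemma 3, $K\cap B=\varnothing$. The key shares of a block $U$ are held by at most $3h(1-\gamma+\eta)$ honest clients, each of which releases at most $(\delta+\eta)h$ of them. Each member of $K\cap U$ needs at least $3h(\tau-\gamma-2\eta)$ of these shares. Hence
$$|K\cap U|\le(\delta/\sigma+O(\eta))h.$$

Let $S$ be closed and $i\in S$. For each of the three blocks $U$ seen by $i$, the upload test gives
$$|S\cap U|+|K\cap U|+|C\cap U|\ge(\mu-\eta)h.\tag{12}$$
So $|S\cap U|\ge(\alpha-O(\eta))h>0$. This propagates around the ring. Thus (12) holds for every block, and $|S|\ge(\alpha-O(\eta))n$. If two closed sets were disjoint, adding their inequalities (12) in one block would give $2\mu-1-\gamma\le\delta/\sigma+O(\eta)$, contradicting (2).

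Finally, suppose that the maximum degree is at most $\kappa\ln n$. Then there are $\Omega(n/\ln^2n)$ clients with disjoint closed neighborhoods. For each such client $i$, independently and with probability at least $n^{-1/4}$, we have $i\in V_3$ and $N[i]\cap V_4=\varnothing$. In that event $b_i$ is needed and none of its shares is released. So an honest run fails a.a.s. ∎
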